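# Multi-Sequence Stochastic Approximation Without Lipschitz Continuity: Exact Rates and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-sequence stochastic approximation (MSSA) solves a coupled system by running one noisy recursion per unknown. Its general finite-time guarantees rest on Lipschitz conditions on the operators and their fixed points. This paper determines the convergence rate below that level of regularity. We allow discontinuous secondary operators, fixed points that are only $\theta$-Hölder continuous, and a main operator that is a discontinuous subgradient plus a $\nu$-Hölder field. For a strongly monotone main operator, the mean square error after $K$ iterations is $\mathcal O(K^{-2\theta/(1+(2-\nu)\theta)})$. If the main operator instead has a nonsmooth weakly convex primitive function, the squared stationarity measure is $\mathcal O(K^{-2\theta/(1+3\theta)})$. Neither exponent depends on the number of sequences, and we prove matching lower bounds for the MSSA recursion. At $\theta=\nu=1$, single-timescale step sizes give the rates $K^{-1}$ and $K^{-1/2}$ with no logarithmic factor, even for discontinuous operators. We apply the results to nonsmooth bilevel optimization and to distributed learning.

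## I. Introduction

Stochastic approximation (SA) locates a zero of an operator from noisy evaluations. With a single operator $v$, step sizes $\alpha_k$ and noise $\xi^k$, it reads

$$x^{k+1}=x^k-\alpha_k\big(v(x^k)+\xi^k\big).\tag{1}$$

The basic rates of (1) need no continuity of $v$. Strong monotonicity and a second-moment bound give a mean square error of $\mathcal O(K^{-1})$ [1]. For subgradients of a weakly convex function, the squared stationarity measure is $\mathcal O(K^{-1/2})$ [2].

Bilevel optimization, minimax problems and momentum methods lead to multi-sequence SA (MSSA). Here a main variable $x\in X$ is coupled with secondary variables $y=(y_1,\dots,y_N)\in Y=Y_1\times\dots\times Y_N$ through

$$\begin{aligned}y_n^{k+1}&=\Pi_{Y_n}\big[y_n^k-\beta_{n,k}\big(h_n(x^k,y^k)+\psi_n^k\big)\big],\qquad n\in[N],\\ x^{k+1}&=\Pi_X\big[x^k-\alpha_k\big(v(x^k,y^k)+\xi^k\big)\big].\end{aligned}\tag{2}$$

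The sets $X\subseteq\mathbb R^{d_0}$ and $Y_n\subseteq\mathbb R^{d_n}$ are nonempty, closed and convex, and may be the whole spaces. For frozen $x$, the secondary operators $h=(h_1,\dots,h_N)$ have a fixed point $y^\diamond(x)$. The aim is to solve the problem given by the reduced main operator $\bar v(x):=v(x,y^\diamond(x))$. The step sizes are single-timescale if $\beta_{n,k}=\Theta(\alpha_k)$ for all $n$.

**Related Works.** Asymptotic convergence for $N=1$ goes back to [3] and has been extended to set-valued operators [4]. For Lipschitz strongly monotone operators and $N=1$, Doan [5] proved the rate $\mathcal O(K^{-2/3})$. Shen and Chen [6] obtained $\mathcal O(K^{-1})$ for every $N$ when the fixed points have Lipschitz derivatives.

Our starting point is the work of Huang, Wu, Ma and Ling [7], who removed this differentiability requirement. They proved $\tilde{\mathcal O}(K^{-1})$ with horizon-dependent step sizes, and $\mathcal O(K^{-1/2})$ when $\bar v$ is a Lipschitz gradient. Chandak [8] then reached $\mathcal O(K^{-1})$ for $N=1$ with decaying step sizes. Similar rates are known for modified recursions that average the operator samples [9], [10].

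Singh, Borkar and Moulines [11] treat polyhedral constraints and Markov noise for $N=1$. Under contraction assumptions they obtain an almost sure error of $\mathcal O(K^{-1/2}\log K)$. The papers [12]–[14] study how the error of the secondary sequence limits the accuracy of the main one. In particular, [13] finds a sharp transition for regularity between Lipschitz and twice differentiable.

All of [5]–[14] work with Lipschitz-type operators. Finite-time results exist for particular nonsmooth problems, such as compositional optimization [15], but we know of no general rates for (2) below Lipschitz regularity.

**Table I.** Mean square error of (2) in the strongly monotone case.

| | Rate | $N>1$ | Discontinuous operators | Fixed points |
|---|---|---|---|---|
| [5] | $\mathcal O(K^{-2/3})$ | no | no | Lipschitz |
| [6] | $\mathcal O(K^{-1})$ | yes | no | smooth |
| [7] | $\tilde{\mathcal O}(K^{-1})$ | yes | no | Lipschitz |
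| [8] | $\mathcal O(K^{-1})$ | no | no | Lipschitz |
| This paper, $\theta=\nu=1$ | $\Theta(K^{-1})$ | yes | yes | Lipschitz |
| This paper | $\Theta\big(K^{-\frac{2\theta}{1+(2-\nu)\theta}}\big)$ | yes | yes | $\theta$-Hölder |

This leaves a gap between the theories of (1) and (2). *Which continuity does MSSA need in order to match single-sequence SA, and how much slower is it when that continuity fails?*

**Our contributions.**

**C1)** We prove rates for (2) under conditions with two regularity exponents $\theta\in(0,1]$ and $\nu\in[0,1]$ (Theorems 1 and 2). The case $\theta=\nu=1$ covers the settings of both main theorems of [7] and also admits discontinuous operators. It removes the logarithm of [7], and it needs no ordering of the secondary step sizes.

**C2)** We show that the exponents are exact for every $\theta$ and $\nu$ (Theorem 3). In the strongly monotone case, no monotone step size schedule is faster, and a single timescale suffices if and only if $\theta=\nu=1$.

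**C3)** We derive single-timescale guarantees for plain bilevel and minimax updates with nonsmooth terms. We also cover compressed momentum methods, with constants that do not depend on the number of nodes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $y_{1:n}=(y_1,\dots,y_n)$, and $\Pi$ is the Euclidean projection. For weights $w_n>0$, let $\langle y,y'\rangle_w=\sum_nw_n\langle y_n,y_n'\rangle$, with norm $\|\cdot\|_w$. Put

$$\mathcal E(x,y):=\|y-y^\diamond(x)\|_w^2,\qquad \omega_\theta(t):=t+t^\theta\quad(\text{with }t^0:=1).$$

All operators are Borel, and $(x^0,y^0)\in X\times Y$ is deterministic. The $\sigma$-algebra $\mathcal F^k$ is generated by the iterates up to time $k$.

## II. Finite-Time Convergence of MSSA

Throughout, $0<\mu\le1\le L$ are constants and $\kappa:=L/\mu$.

**Assumption 1 (Monotonicity of $h$ toward nearby fixed points).** There are weights $w_n>0$, a map $y^\diamond:X\to Y$ and an exponent $\theta\in(0,1]$ such that, for all $x,x'\in X$ and $y\in Y$,

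$$\langle h(x,y),\,y-y^\diamond(x')\rangle_w\ge\mu\,\mathcal E(x,y)-L\,\omega_\theta(\|x-x'\|^2).\tag{3}$$

For $x'=x$, this is strong monotonicity at the single point $y^\diamond(x)$. That is the sense in which $y^\diamond(x)$ is a fixed point when $h$ is discontinuous. Taking $y=y^\diamond(x')$ gives

$$\|y^\diamond(x)-y^\diamond(x')\|_w^2\le\kappa\,\omega_\theta(\|x-x'\|^2),\tag{4}$$

so the fixed points are locally $\theta$-Hölder continuous.

**Lemma 1 (Sufficient conditions).** *Assumption 1 holds in each of the following cases, where $\mu_0,\ell>0$.*

*(a) Each $h_n$ depends only on $(x,y_{1:n})$, and there are points $y_n^\ast=y_n^\ast(x,y_{1:n-1})\in Y_n$ such that, for all arguments,*

$$\langle h_n(x,y_{1:n}),\,y_n-y_n^\ast\rangle\ge\mu_0\|y_n-y_n^\ast\|^2,\tag{5}$$

$$\|h_n(x,y_{1:n-1},y_n)-h_n(x',y'_{1:n-1},y_n)\|^2\le\ell^2\Big(\omega_\theta(\|x-x'\|^2)+\sum_{i<n}\|y_i-y_i'\|^2\Big).\tag{6}$$

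*If $h_n$ is $\mu_0$-strongly monotone in $y_n$ and vanishes at $y_n^\ast$, then (6) is needed only at $y_n=y_n^\ast(x',y'_{1:n-1})$.*

*(b) $N=1$, and $h(x,y)$ is a subgradient in $y$ of a function $g(x,y)$ that is $\mu_0$-strongly convex in $y$ and $\ell$-Lipschitz in $x$. In this case $\theta=1/2$.*

In case (a), $h_n$ may be discontinuous in its own variable, even when $\theta=1$. In case (b), $h$ may be discontinuous in every variable, as it is for $g(x,y)=\frac12\|y\|^2+\|y-Ax\|_1$.

**Assumption 2 (Subgradient part of $v$).** We have $v(x,y)=s(x)+b(x,y)$, where, for some $\Phi:X\to[0,\infty)$ and all $x,x'\in X$,

$$\Phi(x')\ge\Phi(x)+\langle s(x),x'-x\rangle-\tfrac L2\|x'-x\|^2.\tag{7}$$

Thus $s$ is any selection of subgradients of a weakly convex function. The choice $s=0$, $\Phi=0$ is allowed. Assumptions 4 and 5 below are two alternative restrictions on $b$. Each also specifies an error measure $G(x)\ge0$ for the main variable.

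**Assumption 3 (Noise).** We have $\mathbb E[\xi^k|\mathcal F^k]=0$, $\mathbb E[\psi^k|\mathcal F^k]=0$, and

$$\mathbb E\big[\|v(x^k,y^k)+\xi^k\|^2+\|h(x^k,y^k)+\psi^k\|_w^2\,\big|\,\mathcal F^k\big]\le\sigma^2\big(1+G(x^k)+\mathcal E(x^k,y^k)\big).$$

### A. Challenges in Analyzing MSSA Without Continuity

The secondary sequences forget their past in about $1/\beta$ steps, so one must know how far $x^k$ moves in that time. The analyses in [7] and [8] bound the drift of $x^k$ by the size of $v$, which Lipschitz continuity makes small near the solution. A subgradient can have size one arbitrarily close to the solution. The path of $x^k$ over $1/\beta$ steps then has length of order $\alpha/\beta$, which does not vanish on a single timescale.

We bound the net displacement $\|x^k-x^j\|^2$ instead, by applying (7) with the past iterate $x^j$ as the comparison point. This device comes from the last-iterate analysis of stochastic gradient descent [16]. The subgradient then enters the drift only through $\Phi(x^j)-\Phi(x^k)$. After averaging over $j$ with exponential weights, these differences telescope.

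We compare $y^k$ with the past fixed points $y^\diamond(x^j)$ under the same weights. Freezing the main variable is classical [3], and [7] combines a frozen target with exponentially weighted displacements. The target in [7] is frozen at the final iterate. Ours lies in the past and is therefore measurable, so we never need a contraction between two trajectories.

### B. Analysis for Secondary Sequences

Let $\nu\in[0,1]$ be the exponent in Assumption 4, or $\nu=1$ under Assumption 5. Define

$$\gamma:=\tfrac12\big(\tfrac1\theta-\nu\big)\ge0,\qquad \beta_{n,k}=c_n\beta_k,\qquad \alpha_k=\rho\,\beta_k^{1+\gamma}.\tag{8}$$

The constants $c_n\ge1$ are arbitrary, and $\bar c:=\max_nc_n$. These step sizes are single-timescale exactly when $\theta=\nu=1$.

We write $\mathcal E_k$, $G_k$, $\Phi_k$ and $B_k$ for the expectations of $\mathcal E$, $G$, $\Phi$ and $\|b\|^2$ at $(x^k,y^k)$, and we put

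$$q_k:=\bar c\,\sigma^2(1+G_k+\mathcal E_k).$$

The letter $C$ denotes constants that depend only on $\mu,L,\sigma,\bar c$.

**Lemma 2 (Convergence of secondary sequences).** *Suppose Assumptions 1–3 and one of Assumptions 4 and 5 hold. Use (8) with nonincreasing $\beta_k\in(0,\frac12]$ and $0<\rho\le\frac1{4\kappa}$. For each $\chi\in\{0,1\}$ there are numbers $V_k\ge0$ with $V_0\le C(\mathcal E_0+\Phi_0)$ and*

$$\frac{\alpha_{k+1}}{\alpha_k}V_{k+1}\le\Big(1-\frac{\chi\mu\alpha_k}4\Big)V_k-\mu\alpha_k\mathcal E_k+C\alpha_k\Big[\rho^2\beta_k^{1-\nu}(B_k+\chi\Phi_k)+\beta_k(1+G_k+\mathcal E_k)\Big].\tag{9}$$

The size of the subgradient $s$ affects (9) only through $\sigma$, in the term of order $\alpha_k\beta_k$. It therefore costs no more than noise does.

### C. Analysis for Strongly Monotone Main Operator

**Assumption 4 (Strong monotonicity of $v$).** There are $x^\ast\in X$ and $\nu\in[0,1]$ such that, with $G(x):=\|x-x^\ast\|^2$, for all $x\in X$ and $y\in Y$,

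$$\langle v(x,y),x-x^\ast\rangle\ge\mu\big(G(x)+\Phi(x)\big)-L\,\mathcal E(x,y),$$

$$\|b(x,y)\|^2\le L^2\big(\omega_\nu(G(x))+\mathcal E(x,y)\big).$$

**Remark 1.** Suppose that $\|v(x,y)-\bar v(x)\|^2=\mathcal O(\mathcal E(x,y))$. Then Assumption 4 covers the following two classes, in each case by Young's inequality.

(i) Let $\bar v=s_0+R$, where $s_0$ is a subgradient of a convex function $F$. Let $R$ be strongly monotone with $\|R(x)-R(x')\|^2=\mathcal O(\omega_\nu(\|x-x'\|^2))$. A solution is a point $x^\ast$ such that

$$\Phi(x):=F(x)-F(x^\ast)+\langle R(x^\ast),x-x^\ast\rangle\ge0\quad\text{on }X.$$

Take $s=s_0+R(x^\ast)$, so that $\langle s(x),x-x^\ast\rangle\ge\Phi(x)$. In particular, subgradients of a strongly convex function have $\nu=1$, because $R$ can be taken linear.

(ii) Let $\bar v$ be any operator of linear growth with $\langle\bar v(x),x-x^\ast\rangle\ge\mu_0\|x-x^\ast\|^2$. Take $s=0$, $\Phi=0$ and $\nu=0$.

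**Lemma 3.** *Under Assumptions 1–4,*

$$G_{k+1}\le(1-2\mu\alpha_k)G_k-2\mu\alpha_k\Phi_k+2L\alpha_k\mathcal E_k+\alpha_k^2q_k.\tag{10}$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. There is $\delta>0$, depending only on $\mu,L,\sigma,\bar c$, with the following property. Use (8) with $0<\rho\le\delta$ and $\alpha_k=a/(k+k_0)$, where $a\ge12/\mu$ and $k_0$ is large enough that $\beta_0\le\delta$. Then, for all $K\ge1$,*

$$\mathbb E\|x^K-x^\ast\|^2+\frac1K\sum_{k=K}^{2K-1}\mathbb E\|y^k-y^\diamond(x^k)\|_w^2=\mathcal O(\beta_K)=\mathcal O\Big(K^{-\frac{2\theta}{1+(2-\nu)\theta}}\Big),$$

*and $\mathbb E\|y^K-y^\diamond(x^\ast)\|_w^2=\mathcal O(\beta_K^\theta)$. In particular, if $\theta=\nu=1$, all step sizes are $\Theta(1/k)$ and*

$$\mathbb E\|x^K-x^\ast\|^2+\mathbb E\|y^K-y^\diamond(x^\ast)\|_w^2=\mathcal O(1/K).$$

The hidden constants depend only on $\mu,L,\sigma,\bar c,\rho,a,k_0$ and on $G_0,\mathcal E_0,\Phi_0$. The dimensions and $N$ enter only through these quantities and the weights $w_n$.

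### D. Analysis for Non-strongly Monotone Main Operator

Following [2], we measure stationarity through the Moreau envelope

$$M(x):=\min_{z\in X}\big\{\Phi(z)+L\|z-x\|^2\big\}.$$

Let $\hat x$ denote the minimizer, so that $\nabla M(x)=2L(x-\hat x)$.

**Assumption 5 (Nonsmooth primitive function of $v$).** We have $\|b(x,y)\|^2\le L^2\mathcal E(x,y)$ for all $x\in X$ and $y\in Y$. In this case $G(x):=\|\nabla M(x)\|^2=4L^2\|x-\hat x\|^2$.

Under Assumption 5, $\bar v=s$ is a subgradient of $\Phi$. The function $\Phi$ need be neither convex nor differentiable.

**Lemma 4.** *Under Assumptions 1–3 and 5,*

$$\mathbb EM(x^{k+1})\le\mathbb EM(x^k)-\frac{\alpha_k}4G_k+L^2\alpha_k\mathcal E_k+L\alpha_k^2q_k.\tag{11}$$

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold. There is $\delta>0$, depending only on $\mu,L,\sigma,\bar c$, such that (8) with $0<\rho\le\delta$ and $\beta_k\equiv\delta K^{-1/(2+\gamma)}$ gives*

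$$\frac1K\sum_{k=0}^{K-1}\Big(\mathbb E\|\nabla M(x^k)\|^2+\mathbb E\|y^k-y^\diamond(x^k)\|_w^2\Big)\le C\Big(1+\frac{\Phi_0+\mathcal E_0}{\rho}\Big)K^{-\frac{2\theta}{1+3\theta}}.$$

*For $\theta=1$, all step sizes are $\Theta(K^{-1/2})$ and the rate is $\mathcal O(K^{-1/2})$.*

For comparison, we recall the hypotheses of [7]. There are no constraints, $h_n$ depends only on $(x,y_{1:n})$, and the following hold.

- (H1) $h_n$ is strongly monotone in $y_n$.
- (H2) $h_n$ is Lipschitz, or $h_n=A_ny_n+b_n$ with $A_n,b_n$ bounded Lipschitz functions of $(x,y_{1:n-1})$.
- (H3) $\|v(x,y)-\bar v(x')\|\le\ell\big(\|x-x'\|+\sum_n\|y_n-y_n^\diamond(x')\|\big)$.
- (H4) The noise is a martingale difference with conditional variance $\mathcal O(1+\|v\|^2+\sum_n\|h_n\|^2)$.

Theorem 1 of [7] adds (H5): $\bar v(x^\ast)=0$ and $\langle\bar v(x),x-x^\ast\rangle\ge\mu_0\|x-x^\ast\|^2$. Theorem 2 of [7] adds instead (H6): $\bar v$ is the gradient of a function that is bounded below.

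**Corollary 1.** *Conditions (H1)–(H5) imply Assumptions 1–4 with $\theta=\nu=1$, so the mean square error is $\mathcal O(1/K)$ with horizon-free step sizes. Conditions (H1)–(H4) and (H6) imply Assumptions 1–3 and 5 with $\theta=1$ and $\|\bar v(x)\|^2\le\frac94G(x)$. In both cases the secondary step sizes may all be equal.*

### E. Tightness of the Rates

In the next theorem $N=1$, and $\beta_k$ is the secondary step size. The step sizes need not have the form (8), and they may depend on $K$.

**Theorem 3.** *There are absolute constants $\mu,L,\sigma$ such that the following hold for all $\theta\in(0,1]$ and $K\ge1$. Each problem below has $G_0,\mathcal E_0,\Phi_0\le1$.*

*(i) Let $\nu\in[0,1]$. Let $\alpha_k,\beta_k\in(0,1]$ be any deterministic step sizes for which $\beta_k$ and $\alpha_k/\beta_k$ are nonincreasing. Then some unconstrained problem satisfying Assumptions 1–4 has*

$$\mathbb E\|x^K-x^\ast\|^2\ge\tfrac1{48}K^{-\frac{2\theta}{1+(2-\nu)\theta}}.$$

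*If moreover $\gamma>0$ and $\alpha_k/\beta_k\ge\rho$ for all $k<K$ and some $\rho\in(0,1]$, then some such problem has $\|x^K-x^\ast\|^2\ge\rho^{1/\gamma}$.*

*(ii) For any constant step sizes $\alpha,\beta\in(0,1]$, some problem satisfying Assumptions 1–3 and 5 has*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla M(x^k)\|^2\ge\tfrac1{48}K^{-\frac{2\theta}{1+3\theta}}.$$

**Remark 2.** The schedules of Theorems 1 and 2 belong to the classes in (i) and (ii), so both exponents are exact. If $(\theta,\nu)\ne(1,1)$, part (i) shows that the worst-case error at a fixed step size ratio does not tend to zero.

The two kinds of irregularity in $\bar v$ therefore behave differently. With $\theta=1$, a discontinuous subgradient keeps the rate $K^{-1}$, while the class in Remark 1(ii) has the exact rate $K^{-2/3}$. For the single sequence (1), both classes have the rate $K^{-1}$.

Theorem 3 concerns the recursion (2). It does not exclude faster methods that use inner loops or growing batches. For $\theta<1$, the dimension of $y$ in the hard instance grows with $K$, while the upper bounds are dimension-free.

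## III. Application to Bilevel Optimization

### A. Two Single-Loop Algorithms

Let $u$ and $u_1$ be convex Lipschitz functions, such as $\ell_1$ penalties, with subgradient selections $u'$ and $u_1'$. First consider

$$\min_{x\in X}\ f(x,y_1^\ast(x))+u(x),\qquad y_1^\ast(x)=\arg\min_{y_1}g(x,y_1).\tag{12}$$

The projected subgradient form of SOBA [17] is (2) with $N=2$, unconstrained $y_1,y_2$, and

$$h_1=\nabla_yg(x,y_1),\qquad h_2=\nabla_yf(x,y_1)+\nabla_{yy}^2g(x,y_1)\,y_2,$$

$$v=\nabla_xf(x,y_1)+\nabla_{xy}^2g(x,y_1)\,y_2+u'(x).$$

For minimax problems, the inner problem may be nonsmooth as well:

$$\min_{x\in X}\ \max_{y\in Y}\ f(x,y)+u(x)-u_1(y).\tag{13}$$

Stochastic subgradient descent-ascent is (2) with $h=-\nabla_yf+u_1'$ and $v=\nabla_xf+u'$.

### B. Convergence Analysis

Assume that the outer objective is bounded below on $X$, and let $\Phi$ be this objective minus its infimum. All derivatives of $f$ and $g$ are sampled without bias and with bounded variance.

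**Lemma 5 (Verifying assumptions of MSSA).** *For (12), let $f,\nabla f,\nabla_yg,\nabla_{xy}^2g,\nabla_{yy}^2g$ be Lipschitz on an open set containing $X\times\mathbb R^{d_1}$, and let $g$ be strongly convex in $y_1$. For (13), let $X,Y$ be compact, let $\nabla f$ be Lipschitz, and let $f$ be strongly concave in $y$. In both cases, Assumptions 1–3 and 5 hold with $\theta=1$. If $\Phi$ is strongly convex on $X$, then Assumptions 1–4 hold with $\theta=\nu=1$.*

**Corollary 2.** *Under the conditions of Lemma 5, both algorithms satisfy $\frac1K\sum_{k<K}\mathbb E\|\nabla M(x^k)\|^2=\mathcal O(K^{-1/2})$, with single-timescale step sizes and batch size one. If $\Phi$ is strongly convex, the step sizes of Theorem 1 give $\mathbb E\|x^K-x^\ast\|^2=\mathcal O(1/K)$.*

**Remark 3 (Comparisons with existing works).** For smooth bilevel problems with an upper-level constraint, the two-timescale method of [18] has the rates $K^{-2/5}$ and $K^{-2/3}$. Faster rates were obtained by adding correction terms [19] or momentum [20]. For descent-ascent, the $\mathcal O(\epsilon^{-4})$ sample complexity in [21] assumes smoothness and uses batches of size $\Theta(\epsilon^{-2})$. Corollary 2 needs none of these additions. We do not optimize the dependence on condition numbers.

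## IV. Application to Communication-efficient Distributed Learning

Suppose $N$ nodes minimize $\frac1N\sum_nf_n(x)+u(x)$ over a compact convex set $X$, and define $\Phi$ as above. We add the regularizer and the projection to the compressed momentum method of [7]. Starting from $y^0=0$, the updates are

$$y_n^{k+1}=y_n^k-\beta_k\big(y_n^k-\nabla f_n(x^k;\zeta_n^k)\big),\qquad x^{k+1}=\Pi_X\Big[x^k-\alpha_k\Big(\frac1N\sum_n\mathcal C_n(y_n^k)+u'(x^k)\Big)\Big].$$

**Corollary 3.** *Let each $\nabla f_n$ be $\ell$-Lipschitz and bounded by $\ell$ on $X$, and let it be sampled without bias and with variance at most $\ell^2$. Let the compressors be unbiased with $\mathbb E\|\mathcal C_n(z)\|^2\le\ell^2\|z\|^2$. Then the rates of Corollary 2 hold, with step sizes and constants independent of $N$.*

Here all nodes share one momentum parameter. The proofs in [7] require the parameter of each node to be a small multiple of that of the next node.

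## V. Conclusions

We have found the worst-case rates of MSSA for Hölder fixed points and discontinuous operators. Jumps that come from a subgradient in the main variable, or from a secondary operator in its own variable, do not change the single-sequence rates. Roughness of the fixed points, or of the non-gradient part of the main operator, does change them, by exactly the amounts in Theorems 1–3. Markov noise and non-monotone schedules remain open.

## Appendix A: Proof of Lemma 1

(a) Define $y_n^\diamond(x)=y_n^\ast(x,y_{1:n-1}^\diamond(x))$ recursively. Fix $x,x',y$ and put

$$z_n=y_n-y_n^\diamond(x'),\qquad\omega=\omega_\theta(\|x-x'\|^2),\qquad S_n^2=\omega+\sum_{i<n}\|z_i\|^2.$$

Apply (5) at $(x',y_{1:n-1}^\diamond(x'),y_n)$, and then (6). This gives

$$\langle h_n(x,y_{1:n}),z_n\rangle\ge\mu_0\|z_n\|^2-\ell S_n\|z_n\|\ge\frac{\mu_0}2\|z_n\|^2-\frac{\ell^2}{2\mu_0}S_n^2.$$

In the strongly monotone variant, the left side is at least $\mu_0\|z_n\|^2+\langle h_n(x,y_{1:n-1},y_n^\diamond(x')),z_n\rangle$. The restricted form of (6) bounds the norm of this last value of $h_n$ by $\ell S_n$, so the same inequality holds.

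Take $w_n=\tau^n$, where $\tau/(1-\tau)=\mu_0^2/(2\ell^2)$. Then $\frac{\ell^2}{2\mu_0}\sum_{n>i}w_n\le\frac{\mu_0}4\tau^i$ for all $i\ge0$. Summing with these weights gives

$$\langle h(x,y),y-y^\diamond(x')\rangle_w\ge\frac{\mu_0}4\big(\|y-y^\diamond(x')\|_w^2-\omega\big).\tag{14}$$

Let $y$ be the midpoint of $y^\diamond(x)$ and $y^\diamond(x')$, and add (14) to its version with $x'=x$. The left sides cancel, so $\|y^\diamond(x)-y^\diamond(x')\|_w^2\le2\omega$.

For arbitrary $y$, it follows that $\|y-y^\diamond(x')\|_w^2\ge\frac12\mathcal E(x,y)-2\omega$. Substituting this into (14) proves (3).

(b) Let $y^\diamond(x)$ minimize $g(x,\cdot)$ over $Y$. Using the Lipschitz condition twice gives

$$g(x,y^\diamond(x'))\le g(x,y^\diamond(x))+2\ell\|x-x'\|.$$

Hence

$$\langle h(x,y),y-y^\diamond(x')\rangle\ge g(x,y)-g(x,y^\diamond(x'))\ge\frac{\mu_0}2\|y-y^\diamond(x)\|^2-2\ell\|x-x'\|.\qquad\blacksquare$$

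## Appendix B: Proof of Lemma 2

*Integrability.* The functions $G$ and $\mathcal E$ grow at most quadratically. This follows from (4) and, under Assumption 5, from the Lipschitz continuity of $x\mapsto\hat x$ (Appendix D). By Assumption 3 and induction, the iterates and the values of $v$ and $h$ are square integrable. So are the values of $b$ and $s=v-b$. Then (7), with $x=x^k$ and $x'=x^0$, shows that $\Phi_k<\infty$.

*One-step inequalities.* Put $\|y\|_c^2=\sum_n(w_n/c_n)\|y_n\|^2$, so that $\|y\|_c^2\le\|y\|_w^2\le\bar c\|y\|_c^2$. Let $z\in X$ be $\mathcal F^k$-measurable and square integrable. Projections are nonexpansive and the noise is centered, so

$$\mathbb E\|x^{k+1}-z\|^2\le\mathbb E\|x^k-z\|^2-2\alpha_k\mathbb E\langle v(x^k,y^k),x^k-z\rangle+\alpha_k^2q_k.\tag{15}$$

In the same expansion for $y$ in the norm $\|\cdot\|_c$, the cross term is $-2\beta_k\mathbb E\langle h,y^k-y^\diamond(z)\rangle_w$. By (3) and concavity of $\omega_\theta$,

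$$\mathbb E\|y^{k+1}-y^\diamond(z)\|_c^2\le\mathbb E\|y^k-y^\diamond(z)\|_c^2-2\mu\beta_k\mathcal E_k+2L\beta_k\,\omega_\theta\big(\mathbb E\|x^k-z\|^2\big)+\beta_k^2q_k.\tag{16}$$

Define

$$p_k=\mu\beta_k,\qquad\rho_k=\alpha_k/\beta_k\le\rho,\qquad\Lambda_k=\beta_k^{1-1/\theta}\ge1.$$

By (8),

$$\rho_k^2\Lambda_k=\rho^2\beta_k^{1-\nu}\le1.\tag{17}$$

As in universal gradient methods [22], we replace the Hölder term by a linear term plus a slack. Separating the cases $t\le\beta_k^{1/\theta}$ and $t>\beta_k^{1/\theta}$ gives $\omega_\theta(t)\le\beta_k+2\Lambda_kt$.

For $j\le k$, let

$$t(j,k)=\mathbb E\|y^k-y^\diamond(x^j)\|_c^2,\qquad d(j,k)=\mathbb E\|x^k-x^j\|^2.$$

Taking $z=x^j$ in (16) gives

$$t(j,k+1)\le t(j,k)-2p_k\mathcal E_k+4\kappa p_k\Lambda_k\,d(j,k)+\beta_k^2(2L+q_k).\tag{18}$$

Next take $z=x^j$ in (15). For the part $s$ of $v$, use (7) and $L\alpha_k\le p_k/4$. For the part $b$, use

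$$2\alpha_k\|b\|\,\|x^k-x^j\|\le\frac{p_k}4\|x^k-x^j\|^2+\frac{4\alpha_k^2}{p_k}\|b\|^2.$$

The result is

$$d(j,k+1)\le\Big(1+\frac{p_k}2\Big)d(j,k)+2\alpha_k(\Phi_j-\Phi_k)+\frac{4\alpha_k^2}{p_k}B_k+\alpha_k^2q_k.\tag{19}$$

*Averaging over the past.* Define probability weights by

$$\pi_{-1}(j)=\mathbf 1_{\{j=0\}},\qquad\pi_k(j)=(1-p_k)\pi_{k-1}(j)+p_k\mathbf 1_{\{j=k\}},$$

and set

$$T_k=\sum_j\pi_{k-1}(j)\,t(j,k),\qquad D_k=\sum_j\pi_{k-1}(j)\,d(j,k),\qquad H_k=\sum_j\pi_{k-1}(j)\,\Phi_j.$$

Average (18) and (19) with the weights $\pi_k$. Since $t(k,k)\le\mathcal E_k$ and $d(k,k)=0$, we obtain

$$\begin{aligned}T_{k+1}&\le(1-p_k)T_k-p_k\mathcal E_k+4\kappa p_k\Lambda_kD_k+\beta_k^2(2L+q_k),\\ D_{k+1}&\le\Big(1-\frac{p_k}2\Big)D_k+2\alpha_k(1-p_k)(H_k-\Phi_k)+\frac{4\alpha_k^2}{p_k}B_k+\alpha_k^2q_k,\\ H_{k+1}&=H_k-p_k(H_k-\Phi_k).\end{aligned}\tag{20}$$

*The Lyapunov function.* Let

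$$V_k=\rho_kT_k+16\kappa\rho_k\Lambda_kD_k+\lambda_kH_k,\qquad\lambda_k=\frac{32\kappa}\mu\,\rho_k^2\Lambda_k(1-p_k)(1+\chi\rho_k).$$

Then $V_k\ge0$ and $V_0\le\mathcal E_0+(64\kappa/\mu)\Phi_0$.

After multiplication by $\alpha_k$, the three coefficients of $V_k$ are constant multiples of

$$\beta^{1+2\gamma},\qquad\beta^{2-\nu},\qquad\beta^{\gamma+1-\nu}\cdot\beta(1-\mu\beta)\cdot(1+\chi\rho\beta^\gamma),$$

evaluated at $\beta=\beta_k$. These functions are nondecreasing on $(0,\frac12]$. Since $\beta_{k+1}\le\beta_k$,

$$\frac{\alpha_{k+1}}{\alpha_k}V_{k+1}\le\rho_kT_{k+1}+16\kappa\rho_k\Lambda_kD_{k+1}+\lambda_kH_{k+1}.$$

Insert (20), and use $p_k\rho_k=\mu\alpha_k$. The total coefficient of $H_k-\Phi_k$ is

$$32\kappa\rho_k\Lambda_k\alpha_k(1-p_k)-p_k\lambda_k=\frac{p_k\lambda_k}{1+\chi\rho_k}-p_k\lambda_k=-\frac{\chi\mu\alpha_k\lambda_k}{1+\chi\rho_k}.$$

Because $H_k,\Phi_k\ge0$ and $\rho_k\le1$, we get

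$$\begin{aligned}\frac{\alpha_{k+1}}{\alpha_k}V_{k+1}\le{}&(1-p_k)\rho_kT_k+\Big(1-\frac{p_k}4\Big)16\kappa\rho_k\Lambda_kD_k+\Big(1-\frac{\chi\mu\alpha_k}2\Big)\lambda_kH_k-\mu\alpha_k\mathcal E_k\\&+\alpha_k\rho_k^2\Lambda_k\Big(\frac{64\kappa}\mu B_k+64\kappa\chi\Phi_k+16\kappa\beta_kq_k\Big)+\alpha_k\beta_k(2L+q_k).\end{aligned}$$

Now (9) follows from $p_k\ge\mu\alpha_k$ and (17). $\blacksquare$

## Appendix C: Proof of Lemma 3 and Theorem 1

Lemma 3 is (15) with $z=x^\ast$, combined with Assumption 4.

For the theorem, let $\delta\le1/(4\kappa)$, so that Lemma 2 applies. Take $\chi=1$ and $U_k=G_k+4\kappa V_k$. The inequality $\beta^{1-\nu}t^\nu\le\beta+t$ and Assumption 4 give

$$\beta_k^{1-\nu}B_k\le L^2(2G_k+\mathcal E_k+\beta_k).$$

Add (10) to $4\kappa$ times (9), and use $\alpha_{k+1}\le\alpha_k\le\beta_k$. This yields

$$\frac{\alpha_{k+1}}{\alpha_k}U_{k+1}\le\Big(1-\frac{\mu\alpha_k}4\Big)U_k-\alpha_k\big(\mu-C(\rho^2+\beta_k)\big)(G_k+\Phi_k+\mathcal E_k)+C\alpha_k\beta_k.$$

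Choose $\delta$ so small that $C(\delta^2+\delta)\le\mu/2$ and $\bar c\sigma^2\delta\le\mu$.

Write $t=k+k_0$, and note that $k_0=a/\alpha_0\ge12$. Then $\alpha_{k+1}/\alpha_k=t/(t+1)$ and $\mu\alpha_k/4\ge3/t$. Multiply the last display by $(t+1)^3/t\in[t^2,8t^2]$. Since $(1+1/t)^3(1-3/t)\le1$,

$$(t+1)^2U_{k+1}\le t^2U_k-\frac{\mu a}2\,t\,\mathcal E_k+8Ca\,t\beta_k.$$

The sequence $(k+k_0)\beta_k$ is nondecreasing, because $\beta_k$ is proportional to $(k+k_0)^{-1/(1+\gamma)}$. Summing over $k<K$ therefore gives

$$(K+k_0)^2U_K+\frac{\mu a}2\sum_{k<K}(k+k_0)\mathcal E_k\le k_0^2U_0+8Ca(K+k_0)^2\beta_K.\tag{21}$$

Hence $G_K\le U_K=\mathcal O(\beta_K)$. Using (21) with $2K$ in place of $K$ gives $\sum_{k=K}^{2K-1}\mathcal E_k=\mathcal O(K\beta_K)$. Since $\frac1{1+\gamma}=\frac{2\theta}{1+(2-\nu)\theta}$, the first claim follows.

Finally, let $Z_k=\mathbb E\|y^k-y^\diamond(x^\ast)\|_c^2$. By (4), $Z_k\le2\mathcal E_k+2\kappa\omega_\theta(G_k)$, and we now know that $\omega_\theta(G_k)=\mathcal O(\beta_k^\theta)$. Apply (16) with $z=x^\ast$, and use $\bar c\sigma^2\beta_k^2\le p_k$. For some $A$ independent of $k$,

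$$Z_{k+1}\le Z_k-p_k\mathcal E_k+\mathcal O(\beta_k^{1+\theta})\le\Big(1-\frac{p_k}2\Big)Z_k+Ap_k\beta_k^\theta.$$

Moreover,

$$(\beta_{k+1}/\beta_k)^\theta\ge\alpha_{k+1}/\alpha_k\ge1-\alpha_k/a\ge1-p_k/4.$$

Induction gives $Z_k\le\max\{4A,\,Z_0\beta_0^{-\theta}\}\,\beta_k^\theta$. $\blacksquare$

## Appendix D: Proof of Lemma 4 and Theorem 2

The proof of Lemma 4 is the argument of [2] with a bias term. By (7), $\Phi+\frac L2\|\cdot\|^2$ is a supremum of affine functions on $X$. Hence $z\mapsto\Phi(z)+L\|z-x\|^2$ is lower semicontinuous and $L$-strongly convex on $X$. Its minimizer $\hat x$ is therefore unique and Lipschitz in $x$, and for $x\in X$,

$$\Phi(x)-\Phi(\hat x)\ge\tfrac{3L}2\|x-\hat x\|^2.$$

With (7), this gives $\langle s(x),x-\hat x\rangle\ge L\|x-\hat x\|^2$. Assumption 5 and Young's inequality then give

$$\langle v(x,y),x-\hat x\rangle\ge\tfrac L2\|x-\hat x\|^2-\tfrac L2\mathcal E(x,y).$$

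Since $M(x^{k+1})\le\Phi(\hat x^k)+L\|x^{k+1}-\hat x^k\|^2$, inequality (15) with $z=\hat x^k$ proves (11).

For the theorem, the step sizes are constants $\alpha$ and $\beta$. Use Lemma 2 with $\chi=0$ and $\nu=1$, and put $U_k=\mathbb EM(x^k)+(2L^2/\mu)V_k\ge0$. Since $B_k\le L^2\mathcal E_k$, inequalities (9) and (11) give

$$U_{k+1}\le U_k-\alpha\big(\tfrac14-C(\rho^2+\beta)\big)(G_k+\mathcal E_k)+C\alpha\beta.$$

Choose $\delta\le1/(4\kappa)$ with $C(\delta^2+\delta)\le1/8$. Summing, and using $M(x^0)\le\Phi_0$, we obtain

$$\frac1K\sum_{k<K}(G_k+\mathcal E_k)\le C\Big(\frac{\Phi_0+\mathcal E_0}{\rho\beta^{1+\gamma}K}+\beta\Big).$$

Insert $\beta=\delta K^{-1/(2+\gamma)}$, and note that $\frac1{2+\gamma}=\frac{2\theta}{1+3\theta}$. The factor $\delta^{-(1+\gamma)}$ is absorbed into the constant of Theorem 2, which therefore depends on $\theta$ as well. $\blacksquare$

## Appendix E: Proof of Corollary 1

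By (H1) and (H2), $h_n$ is Lipschitz and strongly monotone in $y_n$, so it has a zero $y_n^\ast$. If $h_n$ is Lipschitz in all variables, (6) holds with $\theta=1$. In the affine case $y_n^\ast=-A_n^{-1}b_n$ is bounded, so (6) holds at $y_n=y_n^\ast(x',y'_{1:n-1})$. Lemma 1(a) gives Assumption 1.

The same bounds, with $x'=x$ and $y'=y^\diamond(x)$, give $\|h_n(x,y)\|^2=\mathcal O(\mathcal E)$. By (H3) and (4), $\bar v$ is Lipschitz and $\|v-\bar v\|^2=\mathcal O(\mathcal E)$.

Under (H5), take $s=0$ and $\Phi=0$. Then $\|v\|^2=\mathcal O(G+\mathcal E)$, and Young's inequality gives Assumption 4 with $\nu=1$.

Under (H6), take $s=\bar v=\nabla\Phi$ with $\Phi\ge0$, and let $L$ exceed the Lipschitz constant of $\bar v$. For $L$ large enough, Assumptions 2 and 5 hold. From $\nabla\Phi(\hat x)=2L(x-\hat x)$ we get $\|\bar v(x)\|\le3L\|x-\hat x\|$, which is $\|\bar v\|^2\le\frac94G$.

In both cases $\|v\|^2+\|h\|_w^2=\mathcal O(G+\mathcal E)$, so (H4) implies Assumption 3. $\blacksquare$

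## Appendix F: Proof of Theorem 3

We use one instance that penalizes a large $\beta_k$ and one that penalizes a large ratio $\alpha_k/\beta_k$. The first uses the known bias mechanism of [13, Theorem 3.4]; see also [12], [14]. Throughout, $w_1=1$ and $m\in\{0,\dots,K\}$.

### A. The biased instance

On $X=Y=\mathbb R$, take

$$h=y,\qquad v=x-|y|,\qquad x^0=y^0=1,$$

with $\xi^k=0$ and independent standard Gaussian $\psi^k$. Put $y^\diamond=0$, $x^\ast=0$, $s(x)=x$ and $\Phi(x)=x^2/2$. Both sets of assumptions hold with absolute constants, for all $\theta$ and $\nu$.

**Lemma 6.** *If $\epsilon\in(0,1]$ and $\beta_k\ge\epsilon$ for $k<m$, then $\mathbb Ex^k\ge\sqrt{\epsilon/6}$ for $k\le m$. Also, $\mathbb Ex^{k+1}\ge(1-\alpha_k)\mathbb Ex^k$ for all $k$.*

*Proof.* We have $\mathbb E(y^{k+1})^2=(1-\beta_k)^2\mathbb E(y^k)^2+\beta_k^2$. By induction, $\mathbb E(y^k)^2\ge\epsilon/2$ for $k\le m$.

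A Gaussian variable $y$ with any mean satisfies $\mathbb Ey^4\le3(\mathbb Ey^2)^2$. Hölder's inequality then gives $(\mathbb E|y|)^2\ge(\mathbb Ey^2)^3/\mathbb Ey^4\ge\mathbb Ey^2/3$. Both claims now follow from

$$\mathbb Ex^{k+1}=(1-\alpha_k)\mathbb Ex^k+\alpha_k\mathbb E|y^k|.\qquad\blacksquare$$

### B. The rotating instance

This instance has no noise. The main sequence circles the solution too quickly for $y^k$ to follow, and the resulting tracking error cancels the pull toward the solution.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\operatorname{clip}_r$ be the projection onto the disc $\{|x|\le r\}$. Given $r\in(0,1]$, put

$$\Omega=r^{\nu-1},\qquad J=\lceil60\,r^{1-1/\theta}\rceil.$$

Let $\mathbf e_n$ be the standard basis vectors of $Y=\mathbb R^J$, indexed modulo $J$. For $t=2\pi(n+\tau)/J$ with $n\in\mathbb Z$ and $\tau\in[0,1)$, define

$$\varphi(t)=\cos(\pi\tau/2)\,\mathbf e_n+\sin(\pi\tau/2)\,\mathbf e_{n+1}.$$

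This is a $2\pi$-periodic, $(J/4)$-Lipschitz curve of unit vectors with nonnegative entries. For fixed $t$, the product $\langle\varphi(t),\varphi(t')\rangle$ vanishes unless $t'$ lies, modulo $2\pi$, in a half-open arc of length $\eta:=6\pi/J\le\pi/10$.

Define

$$y^\diamond(x)=\min\{|x|,r\}\,\varphi(\arg x),\qquad h(x,y)=\tfrac18\big(y-y^\diamond(x)\big),$$

$$Q(x,y)=\operatorname{clip}_{\,8(\min\{|x|,r\}-\|y\|)_+}(x).$$

The map $y^\diamond$ is $J$-Lipschitz and bounded by $r$, and $J\le61\,r^{1-1/\theta}$. Hence

$$\|y^\diamond(x)-y^\diamond(x')\|\le(2r)^{1-\theta}\big(J|x-x'|\big)^\theta\le61\,|x-x'|^\theta.$$

By Young's inequality, Assumption 1 holds with absolute constants. Moreover, $Q(x,y)$ lies on the segment $[0,x]$, and $|Q(x,y)|\le8\|y-y^\diamond(x)\|$.

Put $\phi_j=\arctan(\Omega\alpha_j)\in(0,\pi/2)$ and $t_j=\phi_0+\dots+\phi_{j-1}$. Under the hypotheses of Theorem 3, $\alpha_j$ is nonincreasing, and so is $\phi_j$.

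**Lemma 7.** *Suppose $\alpha_j/\beta_j\ge r^{2\gamma}$ for $j<m$, and let $k\le m$. If $y^0=0$ and $x^j=R_je^{\mathrm it_j}$ for $j\le k$, with $0<R_0\le\dots\le R_k\le r$, then $Q(x^k,y^k)=x^k$.*

*Proof.* Let $P_j=\prod_{i=j+1}^{k-1}(1-\beta_i/8)$ and $W_j=\beta_jP_j/8$. Then

$$y^k=\sum_{j<k}W_jR_j\varphi(t_j),\qquad\sum_{j<k}W_j\le1.$$

Fix a half-open arc $I$ of length $\eta$, and put $a_j=\mathbf 1_{\{t_j\in I\}}-\frac12$. We claim that

$$\sum_{j<k}W_ja_j\le\tfrac14.\tag{22}$$

We use summation by parts in the following form. If all tail sums of a finite sequence $(z_j)$ are at most $Z\ge0$, and $(u_j)$ is nondecreasing with values in $[0,U]$, then $\sum_ju_jz_j\le UZ$.

Let $l$ be the number of indices $j<k$ with $\phi_j\ge\eta$. These indices form an initial segment.

*Large angles, $j<l$.* No two consecutive angles $t_j$ lie in $I$. In any tail of this range, pair each index having $a_j=\frac12$ with its predecessor, which has $a_{j-1}=-\frac12$ and $\beta_{j-1}\ge\beta_j$. Only the first index of the tail can remain unpaired. So all tail sums of $\beta_ja_j/8$ are at most $1/16$. Since $P_j\le1$ is nondecreasing in $j$,

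$$\sum_{j<l}W_ja_j\le\tfrac1{16}.$$

*Small angles, $l\le j<k$.* Here $\phi_j\le\Omega\alpha_j=\tan\phi_j\le2\phi_j$. Consider a tail with total angle $S=\sum\phi_j$. The intervals $[t_j,t_{j+1})$ with $t_j\in I$ are disjoint and lie in the periodic extension of an arc of length $2\eta$. Their total length is thus at most $2\eta(1+S/(2\pi))$. Over this tail,

$$\sum\Omega\alpha_ja_j\le4\eta\Big(1+\frac S{2\pi}\Big)-\frac S2\le4\eta.$$

The multipliers $W_j/(\Omega\alpha_j)=P_j\beta_j/(8\Omega\alpha_j)$ are nondecreasing in $j$. They are at most $r^{-2\gamma}/(8\Omega)=r^{1-1/\theta}/8\le J/480$. Hence

$$\sum_{l\le j<k}W_ja_j\le\frac{4\eta J}{480}=\frac\pi{20}<\frac3{16}.$$

This proves (22). Consequently, the indices $j$ with $t_j\in I$ have total weight at most $3/4$, for every such arc $I$. By the orthogonality property of $\varphi$,

$$\|y^k\|^2\le R_k^2\sum_{i,j<k}W_iW_j\langle\varphi(t_i),\varphi(t_j)\rangle\le\tfrac34R_k^2.$$

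Thus $\|y^k\|\le\frac78|x^k|$, and the clipping radius in $Q(x^k,y^k)$ is at least $|x^k|$. $\blacksquare$

### C. Proof of part (i)

Complete the rotating instance by taking $X=\mathbb C$, $x^\ast=0$, $s=0$, $\Phi=0$ and

$$v(x,y)=x-\mathrm i\,\Omega\operatorname{clip}_r(x)-Q(x,y).$$

The middle term is orthogonal to $x$. Its norm is at most $\min\{1,|x|^\nu\}$, and it is $\nu$-Hölder with constant 2. Therefore

$$\langle v,x\rangle\ge\tfrac12|x|^2-32\,\mathcal E,\qquad|v|\le|x|+\min\{1,|x|^\nu\}+8\sqrt{\mathcal E},$$

and Assumptions 1–4 hold with absolute constants.

Consider the auxiliary recursion in which $\min\{|x|,r\}$ is replaced by $|x|$ and $\operatorname{clip}_r(x)$ by $x$, with $\Omega$ and $J$ unchanged. It is positively homogeneous in $(x,y)$. We can therefore take $y^0=0$ and choose a real $x^0>0$ so that its trajectory has $\max_{k\le K}|x^k|=r$. This is also the trajectory of the actual instance, since the two recursions agree when $|x|\le r$.

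Suppose that $\alpha_k/\beta_k\ge r^{2\gamma}$ for $k<m$. Lemma 7 and induction give

$$x^{k+1}=(1+\mathrm i\,\Omega\alpha_k)\,x^k\qquad(k<m).$$

So $|x^k|$ increases up to time $m$, and the maximum $r$ is attained at an index $k\ge m$. Since $Q(x,y)\in[0,x]$, we also have $|x^{k+1}|\ge(1-\alpha_k)|x^k|$ for all $k<K$. Hence

$$|x^K|\ge r\prod_{k=m}^{K-1}(1-\alpha_k).\tag{23}$$

Taking $m=K$ and $r=\rho^{1/(2\gamma)}$ proves the second claim of part (i).

For the first claim, put $\epsilon=(2K)^{-1/(1+\gamma)}$. Let $m$ be the number of indices $k<K$ with $\alpha_k>1/(2K)$. Then $\prod_{k=m}^{K-1}(1-\alpha_k)\ge\frac12$. There are two cases.

1. Suppose $\beta_k\ge\epsilon$ for all $k<m$, which includes $m=0$. By Lemma 6, the biased instance has $\mathbb E(x^K)^2\ge\epsilon/24$.
2. Otherwise $\beta_{m-1}<\epsilon$. Then $\alpha_k/\beta_k\ge\alpha_{m-1}/\beta_{m-1}>\epsilon^\gamma$ for all $k<m$. With $r=\sqrt\epsilon$, inequality (23) gives $|x^K|^2\ge\epsilon/4$.

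Since $\epsilon\ge\frac12K^{-1/(1+\gamma)}$, part (i) follows.

### D. Proof of part (ii)

Now $\nu=1$, and we put $\epsilon=(2K)^{-1/(2+\gamma)}$. Each instance below has $\Phi(x)=\lambda|x|^2/2$ with $\lambda\in(0,1]$, on a convex set containing the origin. For such an instance, $\hat x=2Lx/(2L+\lambda)$, so

$$\tfrac49\lambda^2|x|^2\le G(x)\le\lambda^2|x|^2.$$

There are three cases.

1. Suppose $\beta\ge\epsilon$. By Lemma 6 with $m=K$, the biased instance has $G_k\ge2\epsilon/27$ for all $k\le K$.
2. Suppose $\alpha/\beta\ge\epsilon^\gamma$. Use $h$ and $Q$ from the rotating instance with $r=\sqrt\epsilon$, where now $\Omega=1$. Take $X=\{|x|\le r\}$, $s(x)=x$, $b=-(1+\mathrm i)Q$, $x^0=r$ and $y^0=0$. Lemma 7 and induction give $x^{k+1}=\Pi_X[(1+\mathrm i\alpha)x^k]=re^{\mathrm it_{k+1}}$. Hence $G_k\ge4\epsilon/9$.
3. Otherwise $\alpha<\epsilon^{1+\gamma}$, so $K\alpha\epsilon<\frac12$. On $\mathbb R$, take $v=s=\epsilon x$ and $h=y$, with no noise, $x^0=\epsilon^{-1/2}$ and $y^0=0$. Then $x^k\ge x^0/2$ for $k\le K$, so $G_k\ge\epsilon/9$.

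In each case Assumptions 1–3 and 5 hold with absolute constants, and $G_0,\mathcal E_0,\Phi_0\le1$. Since $\epsilon\ge\frac12K^{-1/(2+\gamma)}$, part (ii) follows. $\blacksquare$

## Appendix G: Proof of Lemma 5 and Corollary 3

In all three problems we take $s=\bar v$ and $b=v-\bar v$.

*Problem (12).* The operators $h_1,h_2$ satisfy (H1) and (H2). As in Appendix E, Assumption 1 holds with $\theta=1$, the map $y^\diamond$ is Lipschitz, $y_2^\diamond$ is bounded, and $\|h\|_w^2=\mathcal O(\mathcal E)$.

By the implicit function theorem, $\bar v-u'$ is the gradient of $x\mapsto f(x,y_1^\ast(x))$. The formula for $v$ shows that this gradient is bounded and Lipschitz on $X$, and that $\|b\|^2=\mathcal O(\mathcal E)$. This gives Assumptions 2 and 5. The noise variances are $\mathcal O(1+\|y_2\|^2)=\mathcal O(1+\mathcal E)$, so the second moments in Assumption 3 are $\mathcal O(1+\mathcal E)$.

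*Problem (13).* The operator $h$ is a subgradient of a strongly convex function of $y$, which gives (5). It is Lipschitz in $x$, which gives (6) with $\theta=1$. To obtain (7), bound the inner maximum at $x'$ from below by its value at $y^\diamond(x)$. Then use the smoothness of $f$ and the convexity of $u$. Finally, $b=\nabla_xf(x,y)-\nabla_xf(x,y^\diamond(x))$ satisfies Assumption 5, and all second moments are bounded.

*Distributed learning.* Take $w_n=1/N$ and $y_n^\diamond=\nabla f_n$, so that $h=y-y^\diamond(x)$ and $v=\frac1N\sum_ny_n+u'(x)$. Then

$$\langle h,y-y^\diamond(x')\rangle_w\ge\tfrac12\mathcal E-\tfrac{\ell^2}2\|x-x'\|^2,\qquad\|b\|^2\le\mathcal E,$$

and (7) holds for any $L\ge\ell$. The compressed average has conditional second moment at most $\ell^2\|y\|_w^2\le2\ell^2(\ell^2+\mathcal E)$. So the second moments in Assumption 3 are $\mathcal O(1+\mathcal E)$. Also $\mathcal E_0\le\ell^2$. None of these constants involves $N$.

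*Strongly convex case.* Suppose $\Phi$ is $\mu_0$-strongly convex on $X$, with minimizer $x^\ast$. By (7) and strong convexity, the directional derivative satisfies

$$\langle s(x),x^\ast-x\rangle\le\Phi'(x;x^\ast-x)\le-\Phi(x)-\tfrac{\mu_0}2\|x-x^\ast\|^2.$$

Together with $\|b\|^2=\mathcal O(\mathcal E)$ and Young's inequality, this gives Assumption 4 with $\nu=1$. Corollaries 2 and 3 now follow from Theorems 1 and 2. $\blacksquare$
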